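# Integral entropy smoothing for generalized semi-infinite programs with generic right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized semi-infinite programs whose index set moves inside a cube and whose lower level problem need be neither convex nor regular. The integral entropy function taken over the moving index set can fail to be gradient consistent. We use instead an entropy function with two parameters, $\rho\to\infty$ and $\eta\to0$. For arbitrary $C^1$ data and a residual set of right-hand sides, we prove that it is gradient consistent at every point, without a constraint qualification, provided that $\rho\eta/\ln\rho\to\infty$. This growth condition is necessary. For $C^2$ data we prove the analogous result for the lower level value function, wherever that function is locally Lipschitz. For $C^\infty$ or definable data, a polytope constraint and generic right-hand sides, a smoothing projected gradient method started at a strictly feasible point has feasible iterates and Clarke stationary accumulation points. For almost every polynomial perturbation of $C^\infty$ data, if the bounding cube and polytope are inactive, a second order variant converges to a strict local minimizer on the closure of the feasible set.

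**Key Words.** Generalized semi-infinite programming, value function, integral entropy function, gradient consistency, genericity, locally optimal solution.

**2020 Mathematics Subject Classification.** 49J52, 65K05, 90C31, 90C34.

## 1 Introduction.

We consider the generalized semi-infinite programming problem

$$
\text{(GSIP)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y(x):=\{y\in Y: v_i(x,y)\le0,\ i=1,\dots,p\}.
$$

Here $X\subset\mathbb R^n$ is a polytope and $Y=[0,1]^m$. The functions $f,g,v_i$ are $C^1$ on the whole space unless more is stated. No convexity is assumed.

For a fixed index set, Xu, Wu and Ye [26] replace the value function $\max_{y\in Y}g(x,y)$ by the integral entropy function $\rho^{-1}\ln\int_Y\exp[\rho g(x,y)]dy$. Their analysis rests on a theorem of Lin, Xu and Ye [20]: limits of gradients of this function are Clarke subgradients of the value function. This property is called gradient consistency. It has since been studied for nonsmooth data [1] and for other reference measures [19], again with fixed index sets.

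Two questions remain after [26]. First, its authors expect their techniques to extend to more general problems, including those with moving index sets. However, integrating over $Y(x)$ destroys gradient consistency, even for cubic polynomials (Example 5.1). Second, their second order estimates assume that a locally optimal solution lies near the computed point. One would like to prove that it does.

Moving index sets are difficult because the value function can be discontinuous, the feasible set need not be closed, and lower level constraint qualifications can fail in a stable way. Jongen, Rückmann and Stein [16] proved a Fritz John condition. For generic data, the closure of the feasible set is described in [13, 14], and the KKT points in [17]. There are local methods for convex lower level problems [24], and global methods based on discretization or polynomial relaxations [15, 21]. Smoothing has also been applied to variational inequality constraints on a moving set [7]. We know of no gradient consistency theorem for entropy smoothing that allows nonconvex moving constraints without a constraint qualification.

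Put $h_0:=g$ and $h_i:=-v_i$. For a *right-hand side* $u\in\mathbb R^{p+1}$, let $M_u\subset\mathbb R^n$ be the set defined by the semi-infinite constraint after each $h_i$ is replaced by $h_i+u_i$. As in [14, 16], we use the max-min function

$$
\varphi_u(x)=\Phi(x,u):=\max_{y\in Y}\min_{0\le i\le p}\,[h_i(x,y)+u_i].
$$

It is always locally Lipschitz, and

$$
\{\varphi_u<0\}\subseteq M_u\subseteq\{\varphi_u\le0\}.\tag{1.1}
$$

We approximate it by

$$
\gamma_\rho(x):=\rho^{-1}\ln\int_Y\Big(\sum_{i=0}^p\exp\big[-(h_i(x,y)+u_i)/\eta\big]\Big)^{-\rho\eta}dy,\tag{1.2}
$$

where $\eta=\eta(\rho)>0$ satisfies

$$
\eta\to0\quad\text{and}\quad\rho\eta/\ln\rho\to\infty\qquad\text{as }\rho\to\infty.\tag{1.3}
$$

For $p=0$ this is the function of [20, 26]. Exponential smoothing of an inner minimum appears in [22], and double smoothing of finite max-min functions in [25].

We call the data *definable* if $g$ and the $v_i$ are definable in an o-minimal structure on the real field [9]. Polynomial data are an example. A property holds for *generic* right-hand sides if it holds outside a meager set and, when the data are definable, outside a closed null set. Our results are the following.

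1. For all $C^1$ data and generic $u$, the family $\gamma_\rho$ is gradient consistent with $\varphi_u$ at every point (Theorem 3.1). For $C^2$ data, a parallel statement holds for the lower level value function wherever it is locally Lipschitz (Theorem 3.2).
2. The growth condition in (1.3) is necessary for both statements (Example 5.1). No smoothing of $\varphi_u$ that uses only the data at the current point can avoid exceptional right-hand sides (Example 5.2).
3. For $C^\infty$ or definable data, generic $u$ and every $f$, a smoothing projected gradient method started where $\varphi_u<0$ has only Clarke stationary accumulation points (Theorem 3.3). No constraint qualification is assumed at either level. The stationarity obtained is stronger than the condition of [16].
4. For almost every polynomial perturbation of $C^\infty$ data, if the boundaries of $X$ and $Y$ are inactive, a second order variant converges from any strictly feasible point to a strict local minimizer on the closure of the feasible set (Theorem 4.1). The closest result we know concerns mollifier smoothing with a fixed index set [18].

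The main idea is that $\gamma_\rho$ agrees, up to $o(\eta)$, with a maximum of the exact functions $\varphi_{u'}$ over right-hand sides $u'$ near $u$. For generic $u$, all these functions inherit the slope bounds of $\varphi_u$.

Section 2 treats generic right-hand sides and optimality conditions. Section 3 proves gradient consistency and analyses the algorithm. Section 4 deals with locally optimal solutions, and Section 5 contains the examples. Integrals are assumed to be evaluated exactly.

We write int, cl and co for interior, closure and convex hull, $\mathbf 1$ for the vector of ones, and $P_X$ for the projection onto $X$. The letter $C$ denotes constants independent of $\rho$.

## 2 Optimality conditions

For a locally Lipschitz function $\psi$, let $\psi^\circ(x;d)$ and $\partial\psi(x)$ be its Clarke directional derivative and generalized gradient [8]. A vector $d$ is Clarke tangent to a closed set $F$ at $x$ if $\operatorname{dist}(\cdot,F)^\circ(x;d)=0$. The Clarke normal cone $\mathcal N_F(x)$ is the polar of the cone of these vectors.

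Besides $\Phi$, we consider the lower level value function

$$
V(x,w):=\sup\{g(x,y):y\in Y,\ v(x,y)\le w\}\in[-\infty,\infty),\qquad w\in\mathbb R^p.
$$

By compactness, $V(x,w_j)\to V(x,w)$ whenever $w_j\to w$ and $w_j\ge w$. Note also that $\Phi(x,u+t\mathbf 1)=\Phi(x,u)+t$.

**Definition 2.1 (Stability)** Let $W$ be $\Phi$ or $V$. A right-hand side $u$ is *stable* for $W$ if, whenever $W(\cdot,u)$ is finite and Lipschitz near $\bar x$ and $c>W(\cdot,u)^\circ(\bar x;d)$, we have

$$
W(x+td,u')\le W(x,u')+ct\tag{2.1}
$$

for all $(x,u',t)$ near $(\bar x,u,0)$ with $t\ge0$.

Genericity of this property follows from a category argument in the spirit of Fort's theorem [11].

**Lemma 2.1** *Suppose that $E\subseteq\mathbb R^q$ contains $u$ whenever $u_j\in E$, $u_j\ge u$ and $u_j\to u$. Then $E\setminus\operatorname{int}E$ is nowhere dense.*

**Proof.** If $u\in\operatorname{int}\operatorname{cl}E$, then $E$ meets every cube $u+(0,1/j)^q$, so $u\in E$. Hence $E\setminus\operatorname{int}E$ lies in the boundary of the closed set $\operatorname{cl}E$. ■

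**Theorem 2.1** *For $C^1$ data, generic right-hand sides are stable for $\Phi$, and likewise for $V$. Moreover, for generic $u$,*

$$
\partial\varphi_u(\bar x)\subseteq\mathcal N_{\operatorname{cl}M_u}(\bar x)\quad\text{for all }\bar x\in\operatorname{cl}M_u\text{ with }\varphi_u(\bar x)=0.\tag{2.2}
$$

**Proof.** Let $B,D\subset\mathbb R^n$ be open balls with rational centers and radii, and let $c$ and $\tau>0$ be rational. Put

$$
E:=\{u: W(x+td,u)\le W(x,u)+ct\ \text{ for all }x\in B,\ d\in D,\ t\in[0,\tau]\}.
$$

Lemma 2.1 applies to each of these countably many sets. Let $u$ lie in none of the sets $E\setminus\operatorname{int}E$, and let $\bar x,d,c$ be as in Definition 2.1. Decreasing $c$, we may take it rational. Lipschitz continuity gives $B\ni\bar x$, $D\ni d$ and $\tau$ with $u\in E$. Then $u\in\operatorname{int}E$, which is (2.1).

For (2.2), consider the closed sets

$$
E':=\{u:\ \Phi(x,u)\ge0\ \text{ or }\ \Phi(x+td,u)\le ct,\ \text{ for all }x\in B,\ d\in D,\ t\in[0,\tau]\},
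$$

and let $u$ avoid all their boundaries. Let $\bar x$ be as in (2.2), let $d$ be Clarke tangent to $\operatorname{cl}M_u$ at $\bar x$, and let $c>0$ be rational. By (1.1) and the Lipschitz continuity of $\varphi_u$, we have $u\in E'$ for suitable $B\ni\bar x$, $D\ni d$ and $\tau$. Hence $u-(\varphi_u(x)+\epsilon)\mathbf 1\in E'$ for $x$ near $\bar x$ and small $\epsilon>0$. This gives

$$
\varphi_u(x+td)\le\varphi_u(x)+\epsilon+ct,\qquad 0\le t\le\tau.
$$

Letting $\epsilon\downarrow0$ yields $\varphi_u^\circ(\bar x;d)\le c$. Since $c>0$ is arbitrary, (2.2) follows.

For definable data, the set of right-hand sides at which a conclusion fails is definable. Being meager, it has less than full dimension, so its closure is null. ■

Let $G_u(x)$ be the set of vectors $\sum_i\lambda_i\nabla_xh_i(x,y)$, where $y$ attains the maximum defining $\varphi_u(x)$, and $\lambda$ is a probability vector supported on $\{i:h_i(x,y)+u_i=\varphi_u(x)\}$ with $\sum_i\lambda_i\nabla_yh_i(x,y)\in\mathcal N_Y(y)$. The program $\max\{z:z\le h_i(x,y)+u_i\ \forall i,\ y\in Y\}$ always satisfies the Mangasarian–Fromovitz condition. Thus the Gauvin–Dubeau estimate [12] gives

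$$
\partial\varphi_u(x)\subseteq\operatorname{co}G_u(x).\tag{2.3}
$$

**Definition 2.2 (Regularity)** A right-hand side $u$ is *regular* if it is stable for $\Phi$, satisfies (2.2), and

$$
0\notin\partial\varphi_u(x)+\mathcal N_X(x)\quad\text{for all }x\in X\text{ with }\varphi_u(x)=0.\tag{2.4}
$$

The use of Sard's theorem in the next proof follows [2, 4].

**Theorem 2.2** *If the data are $C^\infty$, or are $C^1$ and definable, then generic right-hand sides are regular. For regular $u$,*

$$
\operatorname{cl}(X\cap M_u)=X\cap\{\varphi_u\le0\},
$$

*and $\mathcal N_{\operatorname{cl}M_u}(x)=\mathbb R_+\partial\varphi_u(x)$ at every zero $x\in X$ of $\varphi_u$.*

**Proof.** Fix $u$. Suppose that $x\in X$, $\varphi_u(x)=t$ and $0\in\operatorname{co}G_u(x)+\mathcal N_X(x)$. By Carathéodory's theorem, this inclusion is realized by maximizers $y_1,\dots,y_{n+1}$ and weights $\mu_{ki}\ge0$ of sum one. Let $J$ be the support of $\mu$, and consider the function

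$$
(x,y_1,\dots,y_{n+1},\mu)\mapsto\sum_{(k,i)\in J}\mu_{ki}[h_i(x,y_k)+u_i].
$$

Restrict $x$ and the $y_k$ to the affine hulls of the smallest faces of $X$ and $Y$ containing them, and impose $\sum_J\mu_{ki}=1$. Our point is then a critical point with value $t$. There are finitely many such restricted functions. By Sard's theorem, or its definable version, the possible values $t$ form a null set.

Now consider the set of $u$ for which the inclusion holds at some zero of $\varphi_u$ in $X$. It is closed by compactness, and we have shown that it meets every line parallel to $\mathbf 1$ in a null set. So it is null and nowhere dense. Together with (2.3) and Theorem 2.1, this proves the first claim.

Under (2.4), no zero $x\in X$ of $\varphi_u$ locally minimizes $\varphi_u$ on $X$. With (1.1) this gives the closure formula. Similarly, $0\notin\partial\varphi_u$ near $x$, so $\operatorname{cl}M_u$ coincides with $\{\varphi_u\le0\}$ near $x$. Then $\mathcal N_{\operatorname{cl}M_u}(x)\subseteq\mathbb R_+\partial\varphi_u(x)$ by [8, Theorem 2.4.7, Corollary 1], and (2.2) gives the reverse inclusion. ■

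**Definition 2.3 (Stationary point)** A point $\bar x\in\operatorname{cl}(X\cap M_u)$ is *stationary* if

$$
0\in\nabla f(\bar x)+\mathcal N_{\operatorname{cl}M_u}(\bar x)+\mathcal N_X(\bar x).
$$

This notion depends on the set $M_u$ and not on its description. For regular $u$, every local minimizer of $f$ on $\operatorname{cl}(X\cap M_u)$ is stationary, by Theorem 2.2 and the multiplier rule [8, Theorem 6.1.1].

## 3 Smoothing projected gradient algorithm

Throughout Sections 3 and 4 we assume (1.3).

**Definition 3.1** A family of $C^1$ functions $\psi_\rho$ is *gradient consistent* with $\psi$ at $\bar x$ if

$$
\psi_\rho(x)\to\psi(\bar x)\quad\text{and}\quad\operatorname{dist}(\nabla\psi_\rho(x),\partial\psi(\bar x))\to0\qquad\text{as }x\to\bar x,\ \rho\to\infty.
$$

This is the property of [6, 26], together with local boundedness of the gradients.

Put

$$
\sigma(x,y):=-\eta\ln\sum_{i=0}^p e^{-(h_i(x,y)+u_i)/\eta},\qquad\lambda_i:=e^{(\sigma-h_i-u_i)/\eta}.
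$$

Then $\lambda$ is a probability vector, $\nabla\sigma=\sum_i\lambda_i\nabla h_i$ and $\gamma_\rho=\rho^{-1}\ln\int_Ye^{\rho\sigma}dy$. Let $\pi$ be the probability measure on $Y$ with density proportional to $e^{\rho\sigma(x,\cdot)}$. Then $\nabla\gamma_\rho(x)=\int\nabla_x\sigma\,d\pi$.

**Proposition 3.1** *Let $\psi$ be $L$-Lipschitz on $Y$ for the maximum norm, with $L,\rho\ge1$. Then*

$$
0\le\max_Y\psi-\rho^{-1}\ln\int_Ye^{\rho\psi}dy\le\frac{1+m\ln(L\rho)}{\rho}.
$$

*In particular, if all $h_i(x,\cdot)$ are $L$-Lipschitz, then*

$$
0\le\varphi_u(x)-\gamma_\rho(x)\le\varepsilon_\rho:=\eta\ln(p+1)+\frac{1+m\ln(L\rho)}\rho.\tag{3.1}
$$

**Proof.** The lower bound holds because $Y$ has volume one. For the upper bound, integrate over a subcube of side $1/(L\rho)$ that contains a maximizer. For (3.1), use $0\le\min_i(h_i+u_i)-\sigma\le\eta\ln(p+1)$. ■

The error in (3.1) is of order $\eta$, which is too large to control gradients. The next lemma identifies its leading part.

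**Lemma 3.1** *There are compact sets $Z_\rho\subset\mathbb R^{p+1}$, independent of $x$ and shrinking to $\{0\}$, such that*

$$
\gamma_\rho(x)=\max_{z\in Z_\rho}\Phi(x,u+z)+o(\eta)
$$

*uniformly for $x$ in compact sets.*

**Proof.** For every positive probability vector $\nu$,

$$
\min_i[h_i+u_i+\eta\ln\nu_i]=\sigma+\eta\min_i\ln(\nu_i/\lambda_i)\le\sigma.
$$

For $\eta<1$ and $\nu=(1-\eta)\lambda+\eta\mathbf 1/(p+1)$, the left side is at least $\sigma+\eta\ln(1-\eta)$. Let $Z_\rho$ consist of the vectors $(\eta\ln\nu_i)_i$, where $\nu$ is a probability vector with all $\nu_i\ge\eta/(p+1)$. These sets shrink to $\{0\}$, and

$$
\max_{z\in Z_\rho}\Phi(x,u+z)=\max_{y\in Y}\sigma(x,y)+o(\eta).
$$

Proposition 3.1 and (1.3) complete the proof. ■

**Theorem 3.1** *Let the data be $C^1$ and let $u$ be stable for $\Phi$, as generic $u$ are. Then $\gamma_\rho$ is gradient consistent with $\varphi_u$ at every $\bar x\in\mathbb R^n$, and*

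$$
\partial\varphi_u(\bar x)=\operatorname{co}\Big\{\lim_{j\to\infty}\nabla\gamma_{\rho_j}(x_j):x_j\to\bar x,\ \rho_j\to\infty\Big\}.\tag{3.2}
$$

**Proof.** The values converge by (3.1). Fix $d$, $t>0$ and $c>\varphi_u^\circ(\bar x;d)$, and let $x\to\bar x$, $\rho\to\infty$. Apply (2.1) with $u'=u+z$ for every $z\in Z_\rho$. Lemma 3.1 gives

$$
\gamma_\rho(x+t\eta d)-\gamma_\rho(x)\le ct\eta+o(\eta).\tag{3.3}
$$

The second derivative of $a\mapsto-\eta\ln\sum_ie^{-a_i/\eta}$ in a direction $b$ is at least $-\|b\|_\infty^2/\eta$. Also,

$$
h_i(x+t\eta d,y)-h_i(x,y)=t\eta\nabla_xh_i(x,y)^Td+o(\eta)
$$

uniformly in $y$. Therefore

$$
\sigma(x+t\eta d,y)-\sigma(x,y)\ge t\eta\nabla_x\sigma(x,y)^Td-Ct^2\eta-o(\eta),
$$

with $C$ independent of $t$. By Jensen's inequality for the measure $\pi$,

$$
\gamma_\rho(x+t\eta d)-\gamma_\rho(x)\ge t\eta\nabla\gamma_\rho(x)^Td-Ct^2\eta-o(\eta).\tag{3.4}
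$$

From (3.3) and (3.4), $\limsup\nabla\gamma_\rho(x)^Td\le c+Ct$. Let $t\downarrow0$ and $c\downarrow\varphi_u^\circ(\bar x;d)$. Since $d$ is arbitrary, the gradients stay bounded and all their limits lie in $\partial\varphi_u(\bar x)$.

Conversely, suppose that $\xi^Td<c$ for every limit $\xi$ in (3.2). Then $\nabla\gamma_\rho^Td\le c$ on a fixed neighbourhood of $\bar x$ for all large $\rho$. Integrating along $d$ and passing to the limit gives $\varphi_u^\circ(\bar x;d)\le c$. This proves (3.2). ■

**Remark 3.1** For every $u$, inequality (2.1) holds whenever $c>\Phi^\circ((\bar x,u);(d,0))$. So, even at an exceptional right-hand side, all limits of $\nabla\gamma_\rho$ lie in the projection of $\partial\Phi(\bar x,u)$ onto $\mathbb R^n$. In particular, no perturbation is needed at points where $\Phi$ is Clarke regular. This covers the case $p=0$.

In bilevel programming one needs to smooth the value function itself. For this purpose put

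$$
V_\rho(x):=\rho^{-1}\ln\int_Ye^{\rho P(x,y)}dy,\qquad P:=g-\frac1{2\eta}\sum_{i=1}^p\max\{v_i-w_i,0\}^2.
$$

**Theorem 3.2** *Let the data be $C^2$ and let $w$ be stable for $V$, as generic $w$ are. Then $V_\rho$ is gradient consistent with $V(\cdot,w)$ at every point near which $V(\cdot,w)$ is finite and Lipschitz.*

**Proof.** Let $\bar x$ be such a point. We have

$$
\max_{y\in Y}P(x,y)=\max_{z\ge0}\Big[V(x,w+z)-\frac{\|z\|^2}{2\eta}\Big].\tag{3.5}
$$

Near $\bar x$, the function $g$ is bounded and $V(x,w)$ is finite, so we may restrict $z$ to $\|z\|\le C\sqrt\eta$. The Lipschitz constant of $P(x,\cdot)$ is $O(1/\eta)=O(\rho)$. By Proposition 3.1, $V_\rho$ differs from (3.5) by $o(\eta)$. Stability now gives (3.3) for $V_\rho$.

Since the data are $C^2$, the gradient $\nabla_xP$ is $O(1/\eta)$-Lipschitz in $x$. This gives (3.4) for $V_\rho$, and the assertion about gradients follows as before.

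Finally, the value of (3.5) at $\bar x$ lies between $V(\bar x,w)$ and $V(\bar x,w+C\sqrt\eta\,\mathbf 1)$. Hence $V_\rho(\bar x)\to V(\bar x,w)$. The gradients are uniformly bounded near $\bar x$ for large $\rho$, so $V_\rho(x)$ has the same limit as $x\to\bar x$, $\rho\to\infty$. ■

We now combine (1.2) with a barrier, which keeps the iterates feasible. Let $L\ge1$ in (3.1) be valid for all $x\in X$.

**Algorithm 3.1** Choose $x^0\in X$ with $\varphi_u(x^0)<0$ and tolerances $\delta_j\downarrow0$. Choose $1\le\rho_j\uparrow\infty$ with $2\varepsilon_{\rho_0}<-\varphi_u(x^0)$ and $\varepsilon_{\rho_{j+1}}\le\varepsilon_{\rho_j}/2$. Set $j:=0$.

1. Put $s_j:=-\gamma_{\rho_j}-2\varepsilon_{\rho_j}$. Define $B_j:=f+\rho_j^{-2}/s_j$ where $s_j>0$, and $B_j:=+\infty$ elsewhere.
2. Starting from $x^j$, apply the projected gradient method with the Armijo rule to $B_j$ on $X$, until $\|P_X[x-\nabla B_j(x)]-x\|\le\delta_j$.
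3. Call the resulting point $x^{j+1}$, increase $j$ by one, and go to Step 1.

**Theorem 3.3** *Let $u$ be regular, as generic $u$ are for $C^\infty$ or definable data. For every $C^1$ objective, Algorithm 3.1 is well defined, its iterates lie in $X\cap M_u$, and all accumulation points of $\{x^j\}$ are stationary.*

**Proof.** By (3.1), on $X$ we have

$$
s_j\le-\varphi_u-\varepsilon_{\rho_j}\le s_{j+1},\qquad f\le B_{j+1}\le B_j.\tag{3.6}
$$

Also $s_0(x^0)>0$. Thus each stage starts where $B_j$ is finite, and all iterates satisfy $\varphi_u<0$. The sublevel sets of $B_j$ in $X$ are compact, and $B_j$ is $C^1$ near them. Accumulation points of the projected gradient method have zero residual [3], so Step 2 terminates.

Let $x^{j+1}\to\bar x$ along a subsequence, and put $\alpha_j:=(\rho_js_j(x^{j+1}))^{-2}$. The stopping test gives points $\hat x^j\in X$ with $\hat x^j\to\bar x$ and

$$
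\operatorname{dist}\big(0,\ \nabla f(x^{j+1})+\alpha_j\nabla\gamma_{\rho_j}(x^{j+1})+\mathcal N_X(\hat x^j)\big)\le\delta_j.
$$

If $\varphi_u(\bar x)<0$, then $\alpha_j\to0$ and $\bar x$ is stationary. Suppose that $\varphi_u(\bar x)=0$. If $\{\alpha_j\}$ were unbounded, division by $\alpha_j$ and Theorem 3.1 would contradict (2.4). So we may pass to the limit and obtain

$$
0\in\nabla f(\bar x)+\mathbb R_+\partial\varphi_u(\bar x)+\mathcal N_X(\bar x).
$$

Theorem 2.2 completes the proof. ■

## 4 Convergence to locally optimal solutions

Stationary points of (GSIP) include re-entrant corners of the feasible set, which are not local minimizers. We now show that second order information excludes them for typical data.

In this section $f,g,v_i$ are $C^\infty$, $u=0$ and $\varphi:=\varphi_0$. We make the following assumption, which persists under small perturbations.

**(A)** $Y(x)\subset\operatorname{int}Y$ for all $x\in X$, $\varphi>0$ on the boundary of $X$, and $\varphi(x^0)<0$ for some $x^0\in X$.

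Let $\bar x\in X$ with $\varphi(\bar x)\le0$. Call $y\in Y$ *active* if $\min_ih_i(\bar x,y)=0$. For an active point $y_k$, put $I_k:=\{i:h_i(\bar x,y_k)=0\}$. Consider the condition:

**(N1)** For any distinct active points $y_1,\dots,y_K$, the gradients of the functions $h_i(x,y_k)$, $i\in I_k$, with respect to $(x,y_1,\dots,y_K)$ are linearly independent.

An active point is an interior maximizer of $\min_ih_i(\bar x,\cdot)$. It therefore carries a relation $\sum_{i\in I_k}\lambda_i\nabla_yh_i=0$ with a probability vector $\lambda$. Under (N1), the vectors $\sum_i\lambda_i\nabla_xh_i$ belonging to distinct active points are independent. Hence there are at most $n$ active points, and we list all of them as $y_1,\dots,y_K$.

We call $\bar x$ a *KKT point* if, for some $\mu_{ki}\ge0$, the function

$$
\mathcal L(x,y_1,\dots,y_K):=f(x)+\sum_{k=1}^K\sum_{i\in I_k}\mu_{ki}h_i(x,y_k)
$$

has zero gradient at $(\bar x,y_1,\dots,y_K)$. Let $\mathcal T$ be the common kernel of the gradients in (N1), and put

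$$
T_k:=\{e\in\mathbb R^m:\nabla_yh_i(\bar x,y_k)^Te=0,\ i\in I_k\}.
$$

**Definition 4.1** The data are *nondegenerate* if (N1) holds throughout $X\cap\{\varphi\le0\}$ and the following conditions hold at each KKT point.

**(N2)** All $\mu_{ki}$ are positive.

**(N3)** For each $k$, either $T_k=\{0\}$, or the vectors $\nabla_yh_i(\bar x,y_k)$, $i\in I_k$, satisfy only one linear relation up to scaling and $\nabla^2_{y_ky_k}\mathcal L$ is nonsingular on $T_k$.

**(N4)** $\nabla^2\mathcal L$ is nonsingular on $\mathcal T$.

Conditions of this kind and their genericity are due to Jongen and Shikhman [17]. We prove the version that we need.

**Proposition 4.1** *Add polynomials of degree at most $3n+2$ to $f,h_0,\dots,h_p$. For almost every choice of coefficients, the resulting data are nondegenerate if they satisfy (A).*

**Proof.** These polynomials can prescribe independently the 2-jet of $f$ at $x$ and the 2-jets of the $h_i$ at $K\le n+1$ distinct points $(x,y_k)$. So the map from coefficients and points to jets is a submersion. Hence, for almost all coefficients, the jets avoid any given semialgebraic set of codimension greater than $n+Km$.

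Suppose that (N1) fails. A dependence of minimal support involves $K\le n+1$ points, since the contribution of each point is a vector in $\mathbb R^n$. Let it have $N$ nonzero coefficients. For fixed coefficients, the dependence and the vanishing of the $N$ functions impose $N+n+Km$ independent linear equations on the jets. The coefficients have $N-1$ degrees of freedom up to scaling. The codimension is thus at least $n+Km+1$, and this case is avoided.

At a KKT point, keep only the $N$ positive multipliers and the $K$ points carrying them. For fixed $\mu$ there are again $N+n+Km$ independent linear equations, and $\mu$ has $N$ degrees of freedom. So any further condition that lowers the dimension for each fixed $\mu$ is avoided.

An active function with zero multiplier at a retained point is such a condition. A discarded active point adds $m$ variables. By the count above, its relation among the $\nabla_yh_i$, together with the vanishing of the functions involved, has codimension at least $m+1$. This proves (N2).

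For fixed $\mu$, all but one of the vectors $\nabla_yh_i(\bar x,y_k)$, $i\in I_k$, are free. Outside a set of lower dimension, these free vectors span $\mathbb R^m$ or are independent. Finally, for fixed 1-jets, $\nabla^2\mathcal L$ ranges over a linear space containing the identity. So the determinants of its restrictions to $T_k$ and $\mathcal T$ do not vanish identically. This proves (N3) and (N4). ■

**Algorithm 4.1** Run Algorithm 3.1, but in Step 2 decrease $B_j$ by steps within $X$ of length at most $\delta_j$, until

$$
\|\nabla B_j(x)\|\le\delta_j,\qquad\nabla^2B_j(x)\succeq-\delta_jI.\tag{4.1}
$$

This can be done in finitely many steps. Under (A), the sublevel sets of $B_j$ in $X$ are compact subsets of $\operatorname{int}X$. While (4.1) fails, a step of small fixed length along $-\nabla B_j$, or along a direction of negative curvature, decreases $B_j$ by a fixed amount.

**Theorem 4.1** *For nondegenerate $C^\infty$ data satisfying (A), the iterates of Algorithm 4.1 are feasible for (GSIP). The whole sequence converges to a strict local minimizer of $f$ on $\operatorname{cl}(X\cap M_0)$.*

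**Proof.** Feasibility follows from (3.6). By (N1) and (2.3), condition (2.4) holds, so $\operatorname{cl}(X\cap M_0)=X\cap\{\varphi\le0\}$.

Take a subsequence $x=x^{j+1}\to\bar x$. Write $\rho=\rho_j$ and $\alpha=(\rho s_j(x))^{-2}$. Then

$$
\nabla B_j=\nabla f+\alpha\nabla\gamma_\rho,\qquad
\nabla^2B_j=\nabla^2f+\alpha\nabla^2\gamma_\rho+2\rho\alpha^{3/2}\nabla\gamma_\rho\nabla\gamma_\rho^T,\tag{4.2}
$$

$$
d^T\nabla^2\gamma_\rho\,d=\int d^T\nabla^2_{xx}\sigma\,d\;d\pi+\rho\operatorname{Var}_\pi(\nabla_x\sigma^Td).\tag{4.3}
$$

Here $\nabla^2\sigma=O(1/\eta)$, so $\nabla^2\gamma_\rho=O(\rho)$. If $\varphi(\bar x)<0$, then $\alpha=O(\rho^{-2})$. In that case (4.1) gives $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$, and $\bar x$ is a strict local minimizer by (N4). In Steps 1–4 we assume $\varphi(\bar x)=0$.

*Step 1: $\bar x$ is a KKT point.* Put $\kappa:=(m+4)\ln\rho/\rho=o(\eta)$ and

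$$
A:=\{y\in Y:\sigma(x,y)\ge\max_Y\sigma(x,\cdot)-\kappa\}.
$$

Proposition 3.1 gives $\pi(Y\setminus A)=O(\rho^{-4})$. The set $A$ splits into parts $A_k$, possibly empty, that shrink to the active points $y_k$. Near $y_k$, the weights $\lambda_i$ with $i\notin I_k$ are exponentially small in $1/\eta$.

Since $\nabla^2_{yy}\sigma=O(1/\eta)$, a gradient step from $y\in A$ increases $\sigma$ by at least $\eta\|\nabla_y\sigma\|^2/C$. This increase is at most $\kappa$, so

$$
\nabla_y\sigma=\sum_i\lambda_i\nabla_yh_i\to0\quad\text{uniformly on }A.\tag{4.4}
$$

For $i\in I_k$, put $\mu^\rho_{ki}:=\alpha\int_{A_k}\lambda_i\,d\pi$. These numbers sum to $(1+o(1))\alpha$. By (4.1) and (4.4),

$$
\nabla f(\bar x)+\sum_{k,i}\mu^\rho_{ki}\nabla_xh_i(\bar x,y_k)=o(1+\alpha),\qquad
\sum_i\mu^\rho_{ki}\nabla_yh_i(\bar x,y_k)=o(\alpha).
$$

By (N1), $\alpha$ is bounded and $\mu^\rho$ converges to a KKT multiplier $\mu$, which is positive by (N2). Define

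$$
\bar\alpha_k:=\sum_i\mu_{ki},\qquad\bar\lambda^k_i:=\mu_{ki}/\bar\alpha_k,\qquad H_k:=\sum_{i\in I_k}\bar\lambda^k_ih_i,\qquad\xi_k:=\nabla_xH_k(\bar x,y_k).
$$

Then $\alpha\pi(A_k)\to\bar\alpha_k$, and the $\pi$-mean of $\lambda$ over $A_k$ tends to $\bar\lambda^k$, extended by zeros. The $\xi_k$ are linearly independent.

Below, derivatives of $H_k$ are taken at $(\bar x,y_k)$. The form $\nabla^2_{yy}H_k$ is negative definite on $T_k$. Indeed, if $T_k\ne\{0\}$, then by (N3) the program $\max\{z:z\le h_i(\bar x,y)\ \forall i\}$ has independent active gradients at $(y_k,0)$. Its second order necessary condition gives semidefiniteness, and (N3) gives definiteness.

*Step 2: $\lambda\to\bar\lambda^k$ uniformly on $C_k:=\operatorname{co}A_k$.* We suppress the argument $x$. It suffices to show that

$$
\lambda\to\bar\lambda^k\text{ uniformly on }A_k,\qquad\operatorname{diam}A_k=o(\sqrt\eta).\tag{4.5}
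$$

Indeed, the first property implies that $h_i=\sigma-\eta\ln\lambda_i$ oscillates by $o(\eta)$ on $A_k$ for each $i\in I_k$. By the second property and Taylor's formula, the same is true on $C_k$, and the claim follows.

Suppose first that the vectors $\nabla_yh_i(\bar x,y_k)$, $i\in I_k$, satisfy only one relation. Then (4.4) gives the first part of (4.5). Let $y^*$ maximize $\sigma$ on $A_k$, so that $\nabla_y\sigma(y^*)=0$. For $y\in A_k$ and $e=y-y^*$, Taylor's formula gives

$$
o(\eta)=\sum_i\lambda_i(y^*)[h_i(y)-h_i(y^*)]=\tfrac12e^T\nabla^2_{yy}H_k\,e+o(\|e\|^2),
$$

and $\nabla_yh_i(\bar x,y_k)^Te=o(\eta)+o(\|e\|)$ for $i\in I_k$. If $\|e\|/\sqrt\eta$ stayed away from zero along a subsequence, a limit of $e/\|e\|$ would be a unit vector of $T_k$ on which the form $\nabla^2_{yy}H_k$ vanishes. This is impossible, so (4.5) holds.

Otherwise $T_k=\{0\}$. Put $D:=\operatorname{diam}A_k$ and fix $i\in I_k$. There is $y'\in A_k$ with $\lambda_i(y')\ge\bar\lambda_i^k/2$. For $y\in A_k$, using $h_l(y')-\sigma(y')=-\eta\ln\lambda_l(y')$ and (4.4), we get

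$$
\sum_l\lambda_l(y')[h_l(y)-\sigma(y)]\le\sum_l\lambda_l(y')[h_l(y)-h_l(y')]+\eta\ln(p+1)+\kappa=o(D)+O(\eta).
$$

All terms on the left are nonnegative. Hence each $h_i$, $i\in I_k$, oscillates by $o(D)+O(\eta)$ on $A_k$. Their gradients span $\mathbb R^m$, so $D=O(\eta)$. For any $y,y'\in A_k$, it follows that

$$
\sigma\Big(\frac{y+y'}2\Big)=\frac{\sigma(y)+\sigma(y')}2-\eta\ln\sum_l\sqrt{\lambda_l(y)\lambda_l(y')}+O(\eta^2).
$$

The left side is at most $\max_Y\sigma$, so the last sum tends to one. Thus $\lambda(y)-\lambda(y')\to0$ uniformly. Since the mean of $\lambda$ tends to $\bar\lambda^k$, (4.5) holds in this case too.

*Step 3: an upper bound on the curvature.* For $z=(d,e)\in\mathbb R^{n+m}$,

$$
z^T\nabla^2\sigma\,z=\sum_i\lambda_i\,z^T\nabla^2h_i\,z-\frac1{2\eta}\sum_{i,l}\lambda_i\lambda_l\big((\nabla h_i-\nabla h_l)^Tz\big)^2.
$$

For $R>0$ define, with derivatives taken at $(\bar x,y_k)$,

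$$
Q_k^R(z):=z^T\nabla^2H_k\,z-R\sum_{i,l\in I_k}\big((\nabla h_i-\nabla h_l)^Tz\big)^2+\|z\|^2/R.
$$

For $d=0$, the middle sum vanishes exactly on $T_k$. Hence $Q_k^R(0,\cdot)$ is negative definite for large $R$, and $q_k^R(d):=\max_eQ_k^R(d,e)$ is a quadratic form.

Fix such an $R$. By Step 2, for large $\rho$ we have $z^T\nabla^2\sigma\,z<Q_k^R(z)$ on $\{x\}\times C_k$ for all $z\ne0$. Therefore $\sigma(x',y)-\frac12q_k^R(x'-x)$ is jointly concave for $x'$ in a small ball about $x$ and $y\in C_k$. Keeping $C_k$ fixed, put

$$
\gamma^k(x'):=\rho^{-1}\ln\int_{C_k}e^{\rho\sigma(x',y)}dy.
$$

Prékopa's theorem [23] states that marginals of log-concave functions are log-concave. It gives

$$
d^T\nabla^2\gamma^k(x)\,d\le q_k^R(d)\quad\text{for all }d.\tag{4.6}
$$

Step 2 also gives $\nabla\gamma^k(x)\to\xi_k$.

Let $\mathcal D:=\{d:\xi_k^Td=0,\ k=1,\dots,K\}$ and fix $d\in\mathcal D$. By independence, there are $d_\rho\to d$ orthogonal to every $\nabla\gamma^k(x)$. Then $\nabla_x\sigma^Td_\rho$ has mean zero on each $C_k$. Consequently $\nabla\gamma_\rho^Td_\rho=O(\rho^{-4})$, and (4.3) gives

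$$
d_\rho^T\nabla^2\gamma_\rho\,d_\rho\le\sum_k\pi(C_k)\,d_\rho^T\nabla^2\gamma^k\,d_\rho+O(\rho^{-3}).
$$

With (4.1), (4.2) and (4.6), we obtain $d^T\nabla^2f(\bar x)d+\sum_k\bar\alpha_kq_k^R(d)\ge0$.

The superlevel sets of $Q_k^R(d,\cdot)$ are compact and decrease with $R$. Hence, as $R\to\infty$, $q_k^R(d)$ decreases to

$$
q_k(d):=\sup\{z^T\nabla^2H_k\,z:\ z=(d,e),\ \nabla h_i^Tz\text{ is the same for all }i\in I_k\},
$$

where $\sup\emptyset=-\infty$. For $d\in\mathcal D$ the common value is $\xi_k^Td=0$. Thus, for all $d\in\mathcal D$,

$$
0\le d^T\nabla^2f(\bar x)d+\sum_k\bar\alpha_kq_k(d)=\sup\{z^T\nabla^2\mathcal L\,z:z=(d,e_1,\dots,e_K)\in\mathcal T\}.\tag{4.7}
$$

*Step 4: $\bar x$ is a strict local minimizer.* By (4.7), every $d\in\mathcal D$ extends to a vector of $\mathcal T$. Suppose that some $y_k$ carried a second relation $\sum_{i\in I_k}\nu_i\nabla_yh_i=0$, independent of the first. Then $\sum_i\nu_i\nabla_xh_i$ would annihilate $\mathcal D$, and so lie in the span of $\xi_1,\dots,\xi_K$. This contradicts (N1).

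Each program $\max\{z:z\le h_i(\bar x,y)\ \forall i\}$ therefore satisfies linear independence, strict complementarity and the second order sufficient condition at $(y_k,0)$. By the classical sensitivity theorem [10], its local optimal value $\psi_k(x)$ is $C^2$ near $\bar x$, with

$$
\psi_k\le\varphi,\qquad\psi_k(\bar x)=0,\qquad\nabla\psi_k(\bar x)=\xi_k,\qquad d^T\nabla^2\psi_k(\bar x)d=q_k(d).
$$

The form in (4.7) is the Schur complement of $\nabla^2\mathcal L|_{\mathcal T}$ with respect to its negative definite block on $\{0\}\times T_1\times\dots\times T_K$. By (N4) it is nonsingular, hence positive definite on $\mathcal D$. So $\bar x$ satisfies the second order sufficient condition for minimizing $f$ subject to $\psi_k\le0$, $k=1,\dots,K$. It is then also a strict local minimizer on the smaller set $\{\varphi\le0\}$.

*Step 5: convergence of the whole sequence.* Whether or not $\varphi(\bar x)=0$, $\alpha$ is bounded. Thus $B_j(x^{j+1})=f(x^{j+1})+\sqrt\alpha/\rho\to f(\bar x)$ along the subsequence. For small $r>0$ there is $c_r>0$ such that $f\ge f(\bar x)+c_r$ on the feasible part of the shell $r\le\|x-\bar x\|\le2r$.

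Choose $j$ in the subsequence with $\|x^{j+1}-\bar x\|<r$, $\delta_j<r$ and $B_j(x^{j+1})<f(\bar x)+c_r$. By (3.6), no later iterate lies in the shell, and the steps are too short to cross it. Since $r$ can be arbitrarily small, $x^j\to\bar x$. ■

## 5 Examples

The following examples show what goes wrong when the main hypotheses are dropped.

**Example 5.1 (The growth condition is necessary.)** Let $n=2$, $m=p=1$ and

$$
g(x,y)=x_1-y^2(1-y),\qquad v_1(x,y)=-x_2-y^2.
$$

Near the origin, $\varphi_0(x)=V(x,0)=x_1$ and $M_0=\{x_1\le0\}$. A change of right-hand side only translates $x$, so what follows applies to every right-hand side.

Put $\ell:=\ln\rho/\rho$, and suppose that $\eta\le C\ell$ along a sequence $\rho\to\infty$. Choose $R\ge4$ with $R^2\ge8C$ and $Ce^{-R/C}\le1/8$. Let $\Gamma_\rho$ be any one of the three functions

$$
\gamma_\rho(x),\qquad V_\rho(x),\qquad\rho^{-1}\ln\int_{Y(x)}e^{\rho g(x,y)}dy.
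$$

At $x^+=(0,R\ell)$ we have $Y(x^+)=Y$, $P=g$ and $\sigma\ge g-\eta e^{-R\ell/\eta}\ge g-\ell/8$. Integration over $[0,\rho^{-1/2}]$ gives

$$
\Gamma_\rho(x^+)\ge-\tfrac58\ell-1/\rho.
$$

Now take $x^-=(0,-R\ell)$. On $[1/2,1]$ we have $g\le-(1-y)/4$, so this interval contributes at most $4/\rho$ to each integral. On $[0,1/2]$ there are two cases. If $y^2\ge R\ell/2$, then $g\le-\ell$. Otherwise $v_1\ge R\ell/2$, so $\sigma\le-\ell$, $P\le-\ell$ and $y\notin Y(x^-)$. Thus

$$
\Gamma_\rho(x^-)\le-\ell+(\ln5)/\rho.
$$

By the mean value theorem, there are points $x_\rho\to0$ at which $\partial\Gamma_\rho/\partial x_2\ge1/(8R)$. For the third function, which is independent of $x_2\ge0$, we apply that theorem on $[-R\ell,0]$. The only Clarke subgradient at the origin is $(1,0)$, so none of the three families is gradient consistent.

The active point $y=0$ also gives $(0,1)\in G_0(0)$. For $f(x)=-x_2$ and $0\in\operatorname{int}X$, the origin therefore satisfies the Fritz John condition of [16], although it is not stationary in the sense of Definition 2.3.

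**Example 5.2 (Exceptional right-hand sides are unavoidable.)** Let $m=1$, $p=2$ and $h_i=a_i+r_i(y)$, where

$$
r_i(y):=\Big(\frac1{25}-\Big(y-\frac i2\Big)^2\Big)\prod_{k\in\{0,1,2\}\setminus\{i\}}\Big(y-\frac k2\Big)^2,\qquad i=0,1,2.
$$

At each $y$, at most one $r_i$ is positive. At $y=k/2$, $r_k$ is positive and the other two vanish. Hence, for small $a\in\mathbb R^3$, $\max_y\min_ih_i$ is the median of $a_0,a_1,a_2$.

Consider any smoothing rule whose value at $x$ depends only on $\rho$ and the functions $h_i(x,\cdot)$, and which yields $C^1$ functions for polynomial data. On the present family it defines $C^1$ functions $\Gamma_\rho(a)$.

If one coordinate of $a$ equals $x_1$ and the others vanish, the median is zero. Gradient consistency for these three problems forces $\nabla\Gamma_\rho(0)\to0$. If $a=x_1\mathbf 1$, the median is $x_1$, and consistency forces $\mathbf 1^T\nabla\Gamma_\rho(0)\to1$. So the rule fails at $u=0$ for at least one of the four problems. A similar obstruction is known in automatic differentiation [5].

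**Example 5.3 (Generic right-hand sides do not ensure local optimality.)** In Example 5.2 take $a=x\in\mathbb R^3$, $f(x)=-\mathbf 1^Tx$ and $0\in\operatorname{int}X$. The origin is not a local minimizer on $\operatorname{cl}M_0$, since this set contains $(t,0,0)$ for small $t>0$. Under (1.3), Proposition 3.1 gives, locally uniformly in $\xi$,

$$
\gamma_\rho(\eta\xi)/\eta\to\max_{i<l}\big[-\ln(e^{-\xi_i}+e^{-\xi_l})\big].
$$

On the plane $\mathbf 1^T\xi=0$, the limit equals $-\ln2+\frac12\max_k(-\xi_k)+O(\|\xi\|^2)$. It has a strict local minimum at zero, so $\gamma_\rho$ has local minimizers on this plane that tend to zero. Since $\gamma_\rho(x+t\mathbf 1)=\gamma_\rho(x)+t$, the problems $\min\{f(x):\gamma_\rho(x)\le0\}$ also have local minimizers tending to the origin.

Changing the right-hand side only translates this picture. Thus generic right-hand sides guarantee that such limits are stationary, but local optimality needs a further condition, such as the nondegeneracy of Section 4.
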